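\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal transportation on cones]{Near field reflectors and nonlinear constraints as optimal transportation on cones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that mass transfer under a nonlinear constraint on the potentials, the weak form of a generated Jacobian equation, is equivalent to an optimal transport problem with one more variable on each side. The data are arbitrary probability measures on compact spaces, and the new marginals are their products with the infinite measure $dr/r$. The constraint is taken in a convex normal form. Every $C^2$ constraint with positive derivative in the potential has this form on each compact range of values, and the point source near field reflector has it globally if no source ray points at the target. The main step is a Liouville theorem: the Kantorovich potentials of every cyclically monotone plan are homogeneous, up to a constant. On truncated cones the linear Kantorovich functional has a unique minimiser, whose derivative at the vertex solves the nonlinear problem.
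\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In this paper, we show that a class of nonlinear mass transfer problems, including the near field reflector problem, is contained in Kantorovich's linear theory. Let $X,Y$ be compact metric spaces carrying Borel probability measures $\mu,\nu$ of full support. Motivated by geometric optics, Liu \cite{Liu1,Liu2} replaced the linear constraint $\bar u(x)+\bar v(y)\le c(x,y)$ of optimal transportation by
\begin{equation}\label{liu}
\bar u(x)+\varphi(x,y,\bar v(y))\le0\quad\text{on }X\times Y,
\end{equation}
where $\varphi(x,y,\sigma)$ increases strictly with $\sigma$. We shall use potentials with values in $\R_+=(0,\infty)$ and write the constraint as
\begin{equation}\label{con}
u(x)\ge G(x,y,v(y))\quad\text{on }X\times Y.
\end{equation}
Throughout the paper, $G=G(x,y,z):X\times Y\times\R_+\to\R_+$ satisfies
\begin{itemize}
\item[($G_1$)] $G$ and $G_z$ are continuous, and $G$ is strictly convex in $z$;
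\item[($G_2$)] $\Lambda^{-1}\le zG(x,y,z)\le\Lambda$ for a constant $\Lambda\geq1$.
\end{itemize}
The point source reflector has this form if no source ray points at the target, see \S\ref{ss62}. In general the form is reached by the following change of variables, proved in \S\ref{s2}.

\begin{lemma}\label{normal}
Let $J\subset\R$ be a compact interval. Suppose that $\varphi,\varphi_\sigma,\varphi_{\sigma\sigma}$ are continuous and $\varphi_\sigma>0$ on $X\times Y\times J$. Then there are $N>0$ and $G$ satisfying $(G_1)$, $(G_2)$ such that, whenever $\bar v(Y)\subset J$, the substitution $u=e^{-N\bar u}$, $v=e^{-\bar v}$ turns \eqref{liu} into \eqref{con} and preserves the set where equality holds.
\end{lemma}

\begin{definition}
Let $u,v$ be positive continuous functions satisfying \eqref{con}, and let $\Gamma\subset X\times Y$ be the set where equality holds. We call $x,y$ \emph{partners} if $(x,y)\in\Gamma$. The pair $(u,v)$ is a \emph{solution} if some coupling $\gamma$ of $\mu$ and $\nu$ is concentrated on $\Gamma$.
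\end{definition}

For a solution, every point of $X$ and of $Y$ has a partner, so $(u,v)$ is a dual pair in the language of \cite{Liu1}. Suppose that $X,Y$ are closures of domains in $\R^n$, that $\mu=f\,dx$ and $\nu=g\,dy$, and that $G$ is smooth and satisfies the usual conditions
\begin{itemize}
\item[($A_1$)] $(y,z)\mapsto(G_x,G)$ is injective for each $x$, and $x\mapsto G_y/G_z$ is injective for each $(y,z)$;
\item[($A_2$)] the matrix $E=G_{xy}-G_{xz}\otimes G_y/G_z$ is invertible.
\end{itemize}
Then almost every $x$ has a single partner $Tx$, and the definition says that $T_\#\mu=\nu$. This is the weak form of the second boundary value problem for the generated Jacobian equation \cite{Tr}
\begin{equation}\label{gje}
\det\,[D^2u-G_{xx}]=|\det E|\,\frac{f}{g\circ T}.
\end{equation}
Our first two theorems need none of this extra structure.

Introduce the cones $\hat X=X\times\R_+$ and $\hat Y=Y\times\R_+$, with points $\xi=(x,r)$ and $\eta=(y,s)$, and the measures
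\[
\hat\mu=\mu\otimes\frac{dr}r,\qquad\hat\nu=\nu\otimes\frac{ds}s .
\]
As cost function we take $-B$, where
\begin{equation}\label{B}
B(\xi,\eta)=\min_{z>0}\,\{rG(x,y,z)+sz\}.
\end{equation}
It does not depend on $\mu,\nu$. Since the masses are infinite, a coupling $\pi$ is called an \emph{optimal plan} if its support is cyclically monotone for this cost. Equivalently, each restriction of $\pi$ to a compact set maximises $\int B$ among the measures with the same marginals. \emph{Kantorovich potentials} of $\pi$ are real functions $\Phi,\Psi$ with
\begin{equation}\label{kan}
\Phi(\xi)+\Psi(\eta)\ge B(\xi,\eta)
\end{equation}
everywhere, and with equality on $\spt\pi$. For a pair satisfying \eqref{con}, put
\[
\ell(x,y)=\log\big(-G_z(x,y,v(y))\big),\qquad
\hat\Gamma=\{(\xi,\eta):(x,y)\in\Gamma,\ s=e^{\ell(x,y)}r\}.
\]

Our main result is that the two problems have the same solutions.

\begin{theorem}\label{t1}
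Assume $(G_1)$ and $(G_2)$.
\begin{itemize}
\item[(i)] If $(u,v)$ is a solution with coupling $\gamma$, then the image $\hat\gamma$ of $\gamma\otimes dr/r$ under $(x,y,r)\mapsto(x,r,y,e^{\ell(x,y)}r)$ is an optimal plan from $\hat\mu$ to $\hat\nu$.
\item[(ii)] For every optimal plan $\pi$ from $\hat\mu$ to $\hat\nu$ there is exactly one solution $(u,v)$ with $\spt\pi\subset\hat\Gamma$. The Kantorovich potentials of $\pi$ are
\[
\Phi(x,r)=ru(x)+k,\qquad\Psi(y,s)=sv(y)-k,\qquad k\in\R.
\]
\end{itemize}
If $\mu$-almost every $x$ has a single partner $Tx$ for this solution, then $\pi$ is induced by the mapping $(x,r)\mapsto(Tx,e^{\ell(x,Tx)}r)$.
\end{theorem}

Part (i) is a short computation. Part (ii) is a Liouville theorem, since neither homogeneity nor any growth condition is assumed. It cannot be obtained from uniqueness and symmetry, because there are infinitely many optimal plans.

The next theorem produces solutions from a linear problem with a finite value. For $R>0$, let $K_R$ be the set of pairs of nonnegative continuous functions on $X\times(0,1]$ and $Y\times(0,R]$ which satisfy \eqref{kan}, and set
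\[
I_R(\Phi,\Psi)=\int_{\{r\le1\}}\Phi\,d\hat\mu+\int_{\{s\le R\}}\Psi\,d\hat\nu .
\]

\begin{theorem}\label{t2}
Assume $(G_1)$ and $(G_2)$. The functional $I_R$ has a unique minimiser $(\Phi_R,\Psi_R)$ in $K_R$. The minimum is finite and equals the maximum of $\int B\,d\pi$ over couplings of $\hat\mu|_{\{r\le1\}}$ and $\hat\nu|_{\{s\le R\}}$. The limits
\begin{equation}\label{vertex}
u_R(x)=\lim_{r\to0}\frac{\Phi_R(x,r)}r,\qquad v_R(y)=\lim_{s\to0}\frac{\Psi_R(y,s)}s
\end{equation}
exist uniformly, and $(u_R,v_R)$ is a solution.

The curve $R\mapsto(u_R,v_R)$ is continuous in the uniform norm, $u_R$ is nondecreasing in $R$, $v_R$ is nonincreasing in $R$, and $C^{-1}\sqrt R\le u_R\le C\sqrt R$ with $C=C(\Lambda)$. In particular, at any given point $x_0$, $u_R(x_0)$ takes every positive value.
\end{theorem}

The construction allows local theorems on optimal transportation to be applied to generated Jacobian equations. With a second extra variable it also covers a general factor on the right hand side of \eqref{gje}, such as a transmission coefficient describing loss of energy.

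\begin{theorem}\label{t3}
Let $X,Y$ be the closures of bounded open sets $\Omega,\Omega^*\subset\R^n$, and let $J\subset\R_+$ be a compact interval. Suppose that on $X\times Y\times J$ the function $G$ is smooth and satisfies $G_{zz}>0$, $(A_1)$ and $(A_2)$. Let $f,g$ be positive, smooth and integrable on $\Omega,\Omega^*$, and let $\kappa(x,y,z)$ be positive and smooth. Let $(u,v)$ be a continuous pair satisfying \eqref{con} for which every point has a partner, $v(Y)$ lies in the interior of $J$, and
\begin{equation}\label{loss}
T_\#\big(\kappa(x,Tx,v(Tx))f\,dx\big)=g\,dy .
\end{equation}
Then $ru(x)$ and $sv(y)$ are Kantorovich potentials for a transport problem in dimension $n+2$ whose cost depends only on $G$ and $\kappa$. Moreover, $T$ is a smooth diffeomorphism between open subsets of $\Omega$ and $\Omega^*$ of full measure.
\end{theorem}

For $\kappa\equiv1$ the last assertion is due to Jhaveri \cite{Jh}. In the absence of a Kantorovich formulation, he obtained it by adapting the whole argument of De Philippis and Figalli \cite{DF}.

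Let us compare Theorems \ref{t1} and \ref{t2} with earlier work. Wang \cite{W} and Glimm and Oliker \cite{GO} found that the far field reflector problem is an optimal transport problem. For the near field, nonlinear functionals were studied by Graf and Oliker \cite{GrO} and by Liu \cite{Liu1,Liu2}. Since then the near field has been the standard example of a problem outside optimal transportation, see \cite{GK,GMT}. Mingazov \cite{Min} recently gave a necessary condition for an optical problem to be described by a cost on $X\times Y$, and showed that it fails for planar near field targets. To our knowledge, the equivalence with a transport problem on larger spaces is new. The existence of a solution through a given point is known by other methods, see \cite{KO,KW,GH,Tr} and, for general measures, \cite{NS}. We do not use these existence results or the variational results of \cite{Liu1,Liu2}.

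Homogeneous costs on cones, and the duality between \eqref{con} and \eqref{B}, are familiar in unbalanced transport \cite{CPSV,LMS,SS}. There the first moments in $r$ and $s$ are prescribed, and mass is not conserved on the base, see Remark \ref{rhaar}. The mapping in Theorem \ref{t1} resembles the Maharam extension of ergodic theory \cite{Mah}. For the quadratic cost, homogeneous optimal mappings have been studied for densities of finite mass near the vertex \cite{CT,CFT}, and for measures of finite mass away from the vertex \cite{RSSV}. Our measures are infinite at both ends. In the proof, the ranking argument of Lemma \ref{count} is related to the sorting of stable matchings in \cite{TS}, and the comparison of level sets in Lemma \ref{prop} goes back to Aleksandrov, see \cite{Mc}.

The paper is organised as follows. In \S\ref{s2} we prove Lemma \ref{normal} and the basic estimates for plans and potentials. In \S\ref{s3} we prove Theorem \ref{t1}, in \S\ref{s4} Theorem \ref{t2}, and in \S\ref{s5} Theorem \ref{t3}. Examples from optimal transportation and geometric optics are given in \S\ref{s6}.

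\section{Plans and potentials}\label{s2}

We begin with the normal form.

\begin{proof}[Proof of Lemma \ref{normal}]
On $[z_0,z_1]=\{e^{-\sigma}:\sigma\in J\}$ set $G(x,y,z)=e^{N\varphi(x,y,-\log z)}$. Then
\[
G_z=-\frac{N\varphi_\sigma}{z}\,G<0,\qquad
G_{zz}=\frac{N}{z^2}\big(N\varphi_\sigma^2+\varphi_{\sigma\sigma}+\varphi_\sigma\big)G,
\]
so $G_{zz}>0$ for large $N$. Let $a_i(x,y)$ and $m_i(x,y)$ be the values of $G$ and $-G_z$ at $z_i$. Extend $G$ by
\[
G=a_0+m_0z_0^2\Big(\frac1z-\frac1{z_0}\Big)\quad(z\le z_0),\qquad
G=\frac{a_1^2}{a_1+m_1(z-z_1)}\quad(z\ge z_1).
\]
Both pieces are strictly convex and match to first order, which gives $(G_1)$. The product $zG$ extends to a positive continuous function on $X\times Y\times[0,\infty]$, which gives $(G_2)$. Finally, \eqref{liu} is the inequality $e^{-N\bar u}\ge e^{N\varphi}$.
\end{proof}

By $(G_1)$ and $(G_2)$, both $G$ and $-G_z$ are decreasing bijections of $\R_+$ in the variable $z$. The minimum in \eqref{B} is therefore attained only at the point $Z=Z(x,y,s/r)$ where $-G_z=s/r$, and $Z$ is continuous. The function $B$ is continuous. It is $C^1$ and homogeneous of degree one in $(r,s)$, with
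\begin{equation}\label{Bder}
B_r=G(x,y,Z),\qquad B_s=Z,\qquad
2\Lambda^{-1/2}\sqrt{rs}\le B\le2\Lambda^{1/2}\sqrt{rs}.
\end{equation}
Since $rB_r+sB_s=B$ and $B_rB_s\ge\Lambda^{-1}$, there is $C=C(\Lambda)$ with
\begin{equation}\label{Bsize}
C^{-1}\sqrt{s/r}\le B_r\le C\sqrt{s/r},\qquad C^{-1}\sqrt{r/s}\le B_s\le C\sqrt{r/s}.
\end{equation}
For $a,b>0$ we have
\begin{equation}\label{dual}
a\ge G(x,y,b)\quad\Longleftrightarrow\quad ra+sb\ge B(\xi,\eta)\ \text{ for all }r,s>0 .
\end{equation}
One direction follows from \eqref{B}, and the other by taking $s/r=-G_z(x,y,b)$. When these conditions hold, $ra+sb=B$ exactly when $a=G(x,y,b)$ and $s/r=-G_z(x,y,b)$. Thus $(u,v)$ satisfies \eqref{con} if and only if $(ru,sv)$ satisfies \eqref{kan}, and equality in \eqref{kan} then holds exactly on $\hat\Gamma$.

From now on we write $\tau=\log r$ and $\theta=\log s$, so that $\hat\mu=\mu\otimes d\tau$ and $\hat\nu=\nu\otimes d\theta$. We first show that optimal plans move mass by a bounded amount in these variables.

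\begin{lemma}\label{disp}
Let $m=2\log(2\Lambda)$.
\begin{itemize}
\item[(a)] On the support of an optimal plan from $\hat\mu$ to $\hat\nu$, the oscillation of $\theta-\tau$ is at most $4m$.
\item[(b)] Let $0\le\varepsilon<1$. On the support of an optimal plan from $\hat\mu|_{\{\varepsilon\le r\le1\}}$ to $\hat\nu|_{\{\varepsilon R\le s\le R\}}$ one has $|\theta-\tau-\log R|\le2m$.
\end{itemize}
\end{lemma}

\begin{proof}
For two points of the support, monotonicity and $B>0$ give $B(\xi,\eta)+B(\xi',\eta')\ge B(\xi',\eta)$. By \eqref{Bder}, $\sqrt{r/r'}+\sqrt{s'/s}\ge\Lambda^{-1}$. Using this also with the two points exchanged, we get
\begin{equation}\label{coarse}
\tau'>\tau+m\ \Rightarrow\ \theta'\ge\theta-m,\qquad
\theta'>\theta+m\ \Rightarrow\ \tau'\ge\tau-m .
\end{equation}

(a) Take two points of the support, with coordinates $(\tau_i,\theta_i)$, $i=1,2$. We claim that $\tau_2-\tau_1\le\theta_2-\theta_1+4m$. If $\tau_2-\tau_1>2m$, then by \eqref{coarse} all the mass in $\{\tau_1+m<\tau<\tau_2-m\}$ goes to $\{\theta_1-m\le\theta\le\theta_2+m\}$, and the claim follows by comparing masses. If $\theta_1-\theta_2>2m$, all the mass in $\{\theta_2+m<\theta<\theta_1-m\}$ comes from $\{\tau_2-m\le\tau\le\tau_1+m\}$, and the claim follows again. In the remaining case it is trivial.

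(b) Given a point of the support, the mass in $\{\tau_1+m<\tau\le0\}$ goes to $\{\theta_1-m\le\theta\le\log R\}$. Hence $-\tau_1-m\le\log R-\theta_1+m$. The other bound is symmetric.
\end{proof}

To treat full and truncated cones together, let $\mathcal O_M$ be the class of optimal plans from $\hat\mu|_{\{r\le r_0\}}$ to $\hat\nu|_{\{s\le s_0\}}$ on whose support $|\theta-\tau|\le M$. Here the radii $r_0,s_0$ depend on the plan and are both finite or both infinite. Potentials are defined on $\{r\le r_0\}$ and $\{s\le s_0\}$. In the rest of this section and in \S\ref{s3}, constants $C$ depend only on $G$ and $M$.

\begin{lemma}\label{pot}
Every $\pi\in\mathcal O_M$ has Kantorovich potentials, unique up to the addition of $(k,-k)$. For one choice of $k$ the functions
\[
p(x,\tau)=e^{-\tau}\Phi(x,e^\tau),\qquad q(y,\theta)=e^{-\theta}\Psi(y,e^\theta)
\]
take values in $[C^{-1},C]$, are $C$-Lipschitz in $\tau,\theta$, and have a modulus of continuity in $x,y$ depending only on $G$ and $M$.
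\end{lemma}

\begin{proof}
Let $\Sigma=\spt\pi$. Its projections are dense in $\{r\le r_0\}$ and $\{s\le s_0\}$, and closed since $|\theta-\tau|\le M$. So both projections are onto.

Fix $(\xi_0,\eta_0)\in\Sigma$ and use Rockafellar's formula
\[
\Phi(\xi)=\sup\sum_{i=0}^j\big[B(\xi_{i+1},\eta_i)-B(\xi_i,\eta_i)\big],
\]
the supremum being over all $j\geq0$ and $(\xi_i,\eta_i)\in\Sigma$, $1\le i\le j$, with $\xi_{j+1}=\xi$. Then $\Phi(\xi_0)=0$ by cyclical monotonicity, and $\Phi(\xi')\ge\Phi(\xi)+B(\xi',\eta)-B(\xi,\eta)$ for $(\xi,\eta)\in\Sigma$. Taking $\xi'=\xi_0$ shows that $\Phi$ is finite. Together with $\Psi(\eta)=\sup_\xi\{B(\xi,\eta)-\Phi(\xi)\}$ it forms a pair of potentials.

Now let $\Phi,\Psi$ be any potentials. For $(\xi,\eta),(\xi',\eta')\in\Sigma$,
\[
B(\xi',\eta)-B(\xi,\eta)\le\Phi(\xi')-\Phi(\xi)\le B(\xi',\eta')-B(\xi,\eta').
\]
Taking $x'=x$ and $r<r'<2r$, we see from \eqref{Bsize} that the difference quotients of $\Phi(x,\cdot)$ lie in $[C^{-1},C]$. Taking $r'=r$ and using homogeneity, we get $|\Phi(x',r)-\Phi(x,r)|\le r\,\omega(\mathrm{dist}(x,x'))$, where $\omega$ is a modulus of continuity of $B$ on $\{r=1,\ |\theta|\le M\}$. Hence $\Phi(x,0^+)$ exists and is independent of $x$. The same holds for $\Psi$. The two limits add up to zero, since $B\to0$ as $r,s\to0$ along $\Sigma$. Choosing $k$ so that both vanish gives the stated properties of $p,q$.

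Finally, if $(\xi,\eta)\in\Sigma$ and $r<r_0$, then $\Phi-B(\cdot,\eta)$ has a minimum at $\xi$, so
\begin{equation}\label{first}
\partial_r\Phi(\xi)=B_r(\xi,\eta)\quad\text{whenever the left side exists.}
\end{equation}
Thus $\Sigma$ determines $\partial_r\Phi(x,r)$ for every $x$ and almost every $r$. This proves uniqueness.
\end{proof}

We call $(p,q)$ the \emph{profile} of $\pi$, and always normalise the potentials in this way. The image $\pi^t$ of $\pi$ under the dilation $(\tau,\theta)\mapsto(\tau-t,\theta-t)$ again belongs to $\mathcal O_M$. Its profile is $(p(x,\tau+t),q(y,\theta+t))$.

\begin{lemma}\label{comp}
Let $\pi_k\in\mathcal O_M$ have radii converging in $(0,\infty]$. Then a subsequence converges vaguely to a plan $\pi\in\mathcal O_M$ with the limiting radii, and the profiles converge locally uniformly to the profile of $\pi$.
\end{lemma}

\begin{proof}
The masses are locally bounded, so a subsequence converges vaguely. Both projections are proper on $\{|\theta-\tau|\le M\}$, so the marginals pass to the limit. Each point of $\spt\pi$ is a limit of points of $\spt\pi_k$, so $\pi$ is optimal. Extend the profiles to be constant in $\tau,\theta$ beyond the radii. By Lemma \ref{pot} a further subsequence of them converges locally uniformly. The limit gives potentials of $\pi$ which vanish at the vertex, and is therefore the profile of $\pi$.
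\end{proof}

\section{Homogeneity of potentials}\label{s3}

In this section we prove Theorem \ref{t1}. We first show that a profile is nearly constant in $\tau$ at most scales. We then show that closeness to a solution at one scale persists at all smaller scales.

\begin{lemma}\label{count}
Let $\pi\in\mathcal O_M$ and $\varepsilon>0$. There is $C_\varepsilon$, depending only on $G,M,\varepsilon$, such that for every interval $I$ of length $L$ with $\sup I\le\log r_0-C$,
\[
(\mu\otimes d\tau)\big\{(x,\tau)\in X\times I:\ |\partial_\tau p|>\varepsilon\big\}\le C_\varepsilon\sqrt L .
\]
\end{lemma}

\begin{proof}
The condition on $I$ only ensures that the profile is defined wherever we use it. Introduce the rank functions
\[
P(x,a)=\int_I\sgn\big(a-p(x,t)\big)\,dt,\qquad Q(y,b)=\int_I\sgn\big(b-q(y,t)\big)\,dt,
\]
where $\sgn0=0$. They are nondecreasing in $a,b$ and bounded by $L$ in absolute value. By antisymmetry, for all $x$ and $y$,
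\begin{equation}\label{anti}
\int_IP(x,p(x,\tau))\,d\tau=0,\qquad\int_IQ(y,q(y,\theta))\,d\theta=0 .
\end{equation}

Let $b$ lie in the range of $q$, and put $a=G(x,y,b)$ and $l=\log(-G_z(x,y,b))$, so that $|l|\le C$. At $r=e^t$, $s=e^{t+l}$ we have $B=ra+sb$, and \eqref{kan} reads
\[
\big(a-p(x,t)\big)+e^l\big(b-q(y,t+l)\big)\le0 .
\]
So the signs of the two brackets have a nonpositive sum. The shift $l$ does not depend on $t$, and integration over $I$ gives
\begin{equation}\label{rank}
P\big(x,G(x,y,b)\big)+Q(y,b)\le2|l|\le C .
\end{equation}

On $\spt\pi$ write $p=p(x,\tau)$, $q=q(y,\theta)$ and $d=G(x,y,q)-p$. There $rp+sq=B=rB_r+sZ$. Together with \eqref{first}, this gives
\[
rd=rG(x,y,q)+sq-B\ge0,\qquad\partial_\tau p=B_r-p=\frac sr\,(q-Z),
\]
the second identity holding wherever $\partial_\tau p$ exists. The first expression vanishes only if $q=Z$, and $x,y,s/r,q$ range over compact sets. Hence there is $\delta=\delta(G,M,\varepsilon)>0$ such that $d\ge\delta$ wherever $|\partial_\tau p|>\varepsilon$.

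Now take $b=q$ in \eqref{rank} and integrate with respect to $\pi$ over $\{\tau\in I\}$. This set has mass $L$, and differs from $\{\theta\in I\}$ by a set of mass at most $4M$. Using both identities in \eqref{anti}, we obtain
\begin{equation}\label{slack}
\int_{\{\tau\in I\}}\big[P(x,p+d)-P(x,p)\big]\,d\pi\le CL .
\end{equation}
The integrand is nonnegative. For $\tau$ in the set $F_x=\{\tau\in I:|\partial_\tau p(x,\tau)|>\varepsilon\}$ it is at least
\[
n(x,\tau)=\big|\{t\in I:\ p(x,\tau)\le p(x,t)\le p(x,\tau)+\delta\}\big| .
\]
Cover the range of $p$ by $N\le1+C/\delta$ disjoint intervals of length $\delta$. Split $F_x$ into sets $F_{x,1},\dots,F_{x,N}$ according to the interval containing $p(x,\tau)$. At least half of the pairs $(\tau,t)\in F_{x,j}^2$ satisfy $p(x,\tau)\le p(x,t)$, so
\[
\int_{F_x}n(x,\tau)\,d\tau\ge\frac12\sum_j|F_{x,j}|^2\ge\frac{|F_x|^2}{2N}.
\]
By \eqref{slack}, $\int|F_x|^2\,d\mu\le CNL$. The lemma follows from the Cauchy--Schwarz inequality.
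\end{proof}

\begin{lemma}\label{scale}
Let $\pi\in\mathcal O_M$. There are a sequence $t_k\to-\infty$ and a solution $(u,v)$ such that $p(x,\tau+t_k)\to u(x)$ and $q(y,\theta+t_k)\to v(y)$ locally uniformly. If the radii of $\pi$ are infinite, there are also a sequence $t_k\to+\infty$ and a solution with this property.
\end{lemma}

\begin{proof}
Put $e(\tau)=\int_X|\partial_\tau p|\,d\mu$. Since $\partial_\tau p$ is bounded, Lemma \ref{count} shows that the mean of $e$ over $I$ tends to zero as $L\to\infty$, uniformly in the position of $I$. Dividing a long interval into pieces of length $2k$, we find $t_k$, tending to the required end, with
\[
\int_{t_k-k}^{t_k+k}e(\tau)\,d\tau\le\frac1k .
\]
By Lemma \ref{comp} we may assume that $\pi^{t_k}$ converges to an optimal plan $\pi_\infty$ from $\hat\mu$ to $\hat\nu$. Its profile satisfies $\int|p_\infty(x,\tau)-p_\infty(x,\tau')|\,d\mu=0$ for all $\tau,\tau'$. As $p_\infty$ is continuous and $\mu$ has full support, $p_\infty=u(x)$. Then
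\[
\Psi_\infty(\eta)=\max_{\xi}\{B(\xi,\eta)-ru(x)\}
\]
is homogeneous of degree one in $s$, so $q_\infty=v(y)$. By \eqref{dual}, $(u,v)$ satisfies \eqref{con} and $\pi_\infty$ is concentrated on $\hat\Gamma$.

The projection of $L^{-1}\pi_\infty|_{\{0<\tau<L\}}$ to $X\times Y$ is a probability measure on $\Gamma$. Its first marginal is $\mu$, and its second marginal is within $4M/L$ of $\nu$ in total variation. Any weak limit as $L\to\infty$ is a coupling of $\mu,\nu$ on $\Gamma$. Hence $(u,v)$ is a solution.
\end{proof}

In the next lemma we use Kantorovich's duality theorem \cite[Theorem 5.10(i)]{V}. For a lower semicontinuous cost $c:X\times Y\to(-\infty,+\infty]$, the minimum of $\int c\,d\gamma$ over couplings of $\mu,\nu$ is attained. It equals the supremum of $\int\alpha\,d\mu-\int\beta\,d\nu$ over continuous $\alpha,\beta$ with $\alpha(x)-\beta(y)\le c(x,y)$.

\begin{lemma}\label{prop}
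Let $(u,v)$ be a solution, and let $\pi_k\in\mathcal O_M$ have radii which are infinite or tend to infinity. Suppose that the profiles $p_k(x,\tau)$, $q_k(y,\theta)$ converge locally uniformly to $u(x)$, $v(y)$. Then the convergence is uniform on $\{\tau\le0\}$ and $\{\theta\le0\}$.
\end{lemma}

\begin{proof}
Set
\[
W_k(\xi)=\Phi_k(\xi)-ru(x),\qquad W_k^*(\eta)=sv(y)-\Psi_k(\eta),\qquad D=ru+sv-B\ge0 .
\]
Then $|W_k|\le Cr$ and $|W_k^*|\le Cs$. By \eqref{kan} and its cases of equality,
\begin{equation}\label{order}
W_k^*-W_k=D\ge0\ \text{ on }\spt\pi_k,\qquad W_k^*\le W_k\ \text{ on }\hat\Gamma,
\end{equation}
wherever these functions are defined. We claim that, for each $H>0$,
\begin{equation}\label{cross}
\varepsilon_k(H):=\sup_{h\ne0}\ \pi_k\big\{\tau\le H,\ W_k(\xi)<h<W_k^*(\eta)\big\}\longrightarrow0 .
\end{equation}

Fix $\varepsilon>0$ and consider first the levels $h>0$. Apply the duality theorem to the cost equal to $-\ell$ on $\Gamma$ and to $+\infty$ elsewhere. Its minimum is finite because $(u,v)$ is a solution. After adding a small constant to $\beta$, we obtain a coupling $\gamma$ on $\Gamma$ and continuous $\alpha,\beta$ with
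\[
\ell<\beta-\alpha\ \text{ on }\Gamma,\qquad\int(\beta-\alpha-\ell)\,d\gamma\le\varepsilon .
\]
Adding the same constant to $\alpha$ and $\beta$, we may assume $\alpha\ge H$. Define
\[
A=\{\xi:\tau\le\alpha(x)\},\qquad A^*=\{\eta:\theta\le\beta(y)\}.
\]
The measure $\hat\gamma$ of Theorem \ref{t1} is concentrated on $\hat\Gamma$. Its marginals are $\hat\mu,\hat\nu$, since $d\tau$ is translation invariant. Moreover
\begin{equation}\label{leak}
\hat\gamma\{\xi\notin A,\ \eta\in A^*\}=\int(\beta-\alpha-\ell)\,d\gamma\le\varepsilon .
\end{equation}

For large $k$, no point of $\spt\pi_k$ has $\xi\in A$ and $\eta\notin A^*$. Indeed, such points lie in a fixed compact set, because $|\theta-\tau|\le M$. A limit of them would lie in $\hat\Gamma$, by the convergence of the profiles. It would satisfy $\ell=\theta-\tau\ge\beta-\alpha$, which is impossible.

Take such a $k$, large enough that the radii lie beyond all the sets used below, and any $h>0$. The sets
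\[
S=A\cap\{W_k>h\},\qquad S^*=A^*\cap\{W_k^*>h\}
\]
stay away from the vertex and so have finite measure. By \eqref{leak} and the second relation in \eqref{order}, $\hat\nu(S^*)\le\hat\mu(S)+\varepsilon$. By the first relation in \eqref{order}, $\pi_k$ sends all the mass of $S$ into $S^*$. Therefore
\[
\pi_k\{\xi\in A,\ W_k<h<W_k^*\}\le\pi_k\{\xi\notin S,\ \eta\in S^*\}=\hat\nu(S^*)-\hat\mu(S)\le\varepsilon .
\]

For the levels $h<0$ use the cost equal to $+\ell$ on $\Gamma$. This gives new $\gamma,\alpha,\beta$ with $\beta-\alpha<\ell$ on $\Gamma$, $\int(\ell-\beta+\alpha)\,d\gamma\le\varepsilon$ and $\alpha\ge H$. Define $A,A^*$ from them as before. Now $\hat\gamma\{\xi\in A,\ \eta\notin A^*\}\le\varepsilon$, and for large $k$ no point of $\spt\pi_k$ has $\xi\notin A$ and $\eta\in A^*$. Put $S=A\cap\{W_k<h\}$ and $S^*=A^*\cap\{W_k^*<h\}$. By \eqref{order}, $\hat\mu(S)\le\hat\nu(S^*)+\varepsilon$, and under $\pi_k$ all the mass of $S^*$ comes from $S$. Hence
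\[
\pi_k\{\xi\in A,\ W_k<h<W_k^*\}\le\pi_k\{\xi\in S,\ \eta\notin S^*\}=\hat\mu(S)-\hat\nu(S^*)\le\varepsilon .
\]
In both cases the threshold for $k$ is independent of $h$. This proves \eqref{cross}.

On $\spt\pi_k\cap\{\tau\le t\}$ we have $|W_k|,|W_k^*|\le Ce^t$. Integrating \eqref{cross} over these levels only, we get
\begin{equation}\label{gap}
e^{-t}\int_{\{\tau\le t\}}D\,d\pi_k\le C\varepsilon_k(H)\qquad\text{for all }t\le H .
\end{equation}

Let $t_k\le0$ be arbitrary. By Lemma \ref{comp}, every subsequence of $\pi_k^{t_k}$ has a further subsequence converging to an optimal plan $\pi_\infty$ from $\hat\mu$ to $\hat\nu$. Since $D$ is homogeneous of degree one, \eqref{gap} with $t=t_k+H$ gives
\[
\int_{\{\tau\le H\}}D\,d\pi_k^{t_k}\le Ce^H\varepsilon_k(H)\longrightarrow0
\]
for every $H$. So $D=0$ on $\spt\pi_\infty$, that is, $ru$ and $sv$ are potentials of $\pi_\infty$. By the uniqueness in Lemma \ref{pot}, the profile of $\pi_\infty$ is $(u,v)$. Hence $p_k(\cdot,t_k)\to u$ and $q_k(\cdot,t_k)\to v$ uniformly. As the $t_k\le0$ were arbitrary, the lemma is proved.
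\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) As noted above, $\hat\gamma$ has marginals $\hat\mu,\hat\nu$. It is concentrated on the closed set $\hat\Gamma$, where equality holds in $ru+sv\ge B$. So its support is cyclically monotone.

(ii) By Lemma \ref{disp}(a), $\pi\in\mathcal O_M$ for some $M$. Take $t_k\to+\infty$ and a solution $(u,v)$ as in Lemma \ref{scale}. Lemma \ref{prop}, applied to $\pi^{t_k}$, gives
\[
\sup_{\tau\le t_k}|p-u|+\sup_{\theta\le t_k}|q-v|\longrightarrow0 .
\]
Hence $p\equiv u$ and $q\equiv v$, and $\spt\pi\subset\hat\Gamma$. Any solution with $\spt\pi\subset\hat\Gamma$ yields potentials of $\pi$, so the uniqueness statements follow from Lemma \ref{pot}. If almost every $x$ has a single partner, then $\hat\Gamma$ is a graph over $\hat\mu$-almost all of $\hat X$. This gives the last assertion.
\end{proof}

\begin{remark}\label{rhaar}
Replace $dr/r$ and $ds/s$ by $r^{j-1}dr$ and $s^{j-1}ds$. Then $(x,r)\mapsto(Tx,|G_z|r)$ is measure preserving exactly when $T_\#(|G_z|^{-j}\mu)=\nu$. The case $j=-1$ is the Euler--Lagrange equation for minimising $\int u\,d\mu+\int v\,d\nu$ under \eqref{con}. The choice $j=0$ removes the factor $|G_z|$, and this is why we use the Haar measure of $\R_+$.
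\end{remark}

\begin{remark}
Fibres of finite mass give nothing beyond a cost on $X\times Y$. Let $m,m'$ be probability measures on compact metric spaces $F,F'$, and let $\tilde c$ be a continuous cost on $(X\times F)\times(Y\times F')$. Let $c(x,y)$ be the minimal cost of transporting $m$ to $m'$ for $\tilde c(x,\cdot\,,y,\cdot)$. Suppose that an optimal plan from $\mu\otimes m$ to $\nu\otimes m'$ projects to a coupling $\gamma$ induced by an almost everywhere invertible mapping. Its conditional measures over $X\times Y$ then couple $m$ and $m'$, so its cost is at least $\int c\,d\gamma$. By measurable selection, every coupling $\gamma'$ of $\mu,\nu$ has a lift of cost $\int c\,d\gamma'$. Hence $\gamma$ is optimal for $c$.
\end{remark}

\section{Kantorovich duality}\label{s4}

We now turn to the truncated cones.

\begin{proof}[Proof of Theorem \ref{t2}]
For $0<\varepsilon<1$ the measures $\hat\mu|_{\{\varepsilon\le r\le1\}}$ and $\hat\nu|_{\{\varepsilon R\le s\le R\}}$ have compact support and equal mass, so there is an optimal plan between them. By Lemma \ref{disp}(b) and the argument of Lemma \ref{comp}, these plans converge, along a sequence $\varepsilon\to0$, to an optimal plan $\pi_R$ with radii $1$ and $R$. On its support $|\theta-\tau-\log R|\le2m$.

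Let $\Phi_R,\Psi_R$ be its normalised potentials. They belong to $K_R$. By \eqref{first} and \eqref{Bsize},
\begin{equation}\label{size}
C^{-1}\sqrt R\,r\le\Phi_R\le C\sqrt R\,r,\qquad C=C(\Lambda),
\end{equation}
and $\Psi_R=O(s)$ by Lemma \ref{pot}. So $I_R(\Phi_R,\Psi_R)$ is finite. For any coupling $\pi$ of the truncated measures and any nonnegative Borel pair satisfying \eqref{kan},
\begin{equation}\label{weak}
\int B\,d\pi\le I_R(\Phi,\Psi),
\end{equation}
with equality for $\pi_R$ and $(\Phi_R,\Psi_R)$. Thus both extrema are attained and they agree.

Any other minimiser in $K_R$ satisfies $\Phi+\Psi=B$ almost everywhere for $\pi_R$, and hence on $\spt\pi_R$ by continuity. By Lemma \ref{pot} it equals $(\Phi_R+k,\Psi_R-k)$, and nonnegativity forces $k=0$. The same reasoning shows that every optimal plan with radii $1$ and $R$ has the normalised potentials $\Phi_R,\Psi_R$.

Next apply Lemma \ref{scale} to $\pi_R$, with $t_k\to-\infty$, and call the resulting solution $(u_R,v_R)$. Lemma \ref{prop}, applied to $\pi_R^{t_k}$, gives
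\[
\sup_{\tau\le t_k}|p_R-u_R|+\sup_{\theta\le t_k}|q_R-v_R|\longrightarrow0 .
\]
This is \eqref{vertex}. The bounds on $u_R$ follow from \eqref{size}.

To prove continuity, let $R_j\to R$. The plans $\pi_{R_j}$ lie in one class $\mathcal O_M$. By Lemma \ref{comp} and the uniqueness just proved, their profiles converge locally uniformly to $(p_R,q_R)$. If $t_j\to-\infty$ slowly enough, the profiles of $\pi_{R_j}^{t_j}$ therefore converge locally uniformly to $(u_R,v_R)$. By Lemma \ref{prop} they converge uniformly for $\tau,\theta\le0$. Letting $\tau,\theta\to-\infty$, we find that $(u_{R_j},v_{R_j})\to(u_R,v_R)$ uniformly.

Last, let $R<R'$, and extend $\Psi_R$ by $+\infty$ for $s>R$. The pair $(\Phi_R\wedge\Phi_{R'},\Psi_R\vee\Psi_{R'})$, restricted to $s\le R$, belongs to $K_R$. The Borel pair $(\Phi_R\vee\Phi_{R'},\Psi_R\wedge\Psi_{R'})$ satisfies \eqref{kan} for $s\le R'$. The value of $I_R$ at the first pair and that of $I_{R'}$ at the second add up to $\min I_R+\min I_{R'}$. By \eqref{weak} the first pair minimises $I_R$. Uniqueness gives $\Phi_R\le\Phi_{R'}$ and $\Psi_R\ge\Psi_{R'}$, and hence $u_R\le u_{R'}$ and $v_R\ge v_{R'}$.
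\end{proof}

\begin{remark}
Suppose that almost every $x$ has a single partner for $(u_R,v_R)$. Then $\pi_R^t\to\hat\gamma$ as $t\to-\infty$. Let $\chi$ be continuous, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. The marginals show that $\int(\chi(\theta)-\chi(\tau))\,d\pi_R^t=\log R$ for very negative $t$. In the limit,
\[
\int_X\log|G_z(x,Tx,v_R(Tx))|\,d\mu=\log R .
\]
This is the normalisation which the parameter $R$ imposes on the solution.
\end{remark}

\begin{remark}
Let $\varphi$ be as in Lemma \ref{normal} for all $\sigma\in\R$, with $\varphi_\sigma$ bounded below by a positive constant as in \cite{Liu1}. Given $x_0\in X$ and $t_0\in\R$, choose $\sigma_3\le\sigma_2\le\sigma_1$ with
\[
\varphi(\cdot,\cdot,\sigma_2)\le-t_0\le\varphi(\cdot,\cdot,\sigma_1),\qquad
\max\varphi(\cdot,\cdot,\sigma_3)\le\min\varphi(\cdot,\cdot,\sigma_2),
\]
and construct $G$ for $J=[\sigma_3,\sigma_1]$. Theorem \ref{t2} gives a solution with $\bar u(x_0)=t_0$. The constraint gives $\bar v\le\sigma_1$, and $\bar v\ge\sigma_2$ at a partner of $x_0$. Hence $\bar u\le-\min\varphi(\cdot,\cdot,\sigma_2)$. Since every $y$ has a partner, $\bar v\ge\sigma_3$. So this solution solves the problem for the original constraint \eqref{liu}.
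\end{remark}

\section{Monge--Amp\`ere type equations}\label{s5}

In this section $G$ is as in Theorem \ref{t3}, and we work where $Z(x,y,s/r)$ lies in the interior of $J$. There $Z$ and $B$ are smooth, and
\[
D_\xi B=(rG_x,\,G),\qquad D_\eta B=(-sG_y/G_z,\,Z),
\]
with $G$ and its derivatives evaluated at $z=Z$. Since $Z$ is strictly monotone in $s/r$, condition $(A_1)$ says that $D_\xi B$ is injective in $\eta$ and $D_\eta B$ is injective in $\xi$. From $\partial_sZ=-1/(rG_{zz})$ we get
\begin{equation}\label{nondeg}
|\det D^2_{\xi\eta}B|=r^{n-1}\frac{|G_z|}{G_{zz}}\,|\det E| .
\end{equation}
So $(A_1)$ and $(A_2)$ are the usual twist and nondegeneracy conditions for the cost $-B$. For $\Phi=ru(x)$ with $u\in C^2$, one finds on $\hat\Gamma$ that
\[
D^2\Phi-D^2_\xi B=\begin{pmatrix}r(D^2u-G_{xx})&0\\0&0\end{pmatrix}+\frac{w\otimes w}{rG_{zz}},\qquad w=(rG_{xz},G_z).
\]
The determinant of this matrix is $r^{n-1}G_z^2G_{zz}^{-1}\det[D^2u-G_{xx}]$. Since $s/r=|G_z|$, the optimal transportation equation
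\[
\det\,[D^2\Phi-D_\xi^2B]=|\det D^2_{\xi\eta}B|\,\frac{f(x)/r}{g(y)/s}
\]
is exactly \eqref{gje}.

We shall use the following consequence of the $\varepsilon$-regularity theorem of Otto, Prod'homme and Ried \cite[Theorem 1.1]{OPR}. Let $c$ be a smooth, twisted and nondegenerate cost on a product of closed balls about $0\in\R^d$, with $D^2_{\xi\eta}c(0,0)=-\mathrm{Id}$. Let $\pi$ be an optimal coupling of two densities on these balls which are smooth near $0$ and equal to $1$ at $0$. If
\begin{equation}\label{excess}
\rho^{-d-2}\int_{\{|\xi|<\rho\}}|\xi-\eta|^2\,d\pi\longrightarrow0\qquad(\rho\to0),
\end{equation}
then over a neighbourhood of $0$ the support of $\pi$ lies in the graph of a $C^{1,1/2}$ mapping.

\begin{proof}[Proof of Theorem \ref{t3}]
Add variables $a,b\in\R$, write $\xi=(x,r,a)$ and $\eta=(y,s,b)$, and set
\[
\tilde B=B-\tfrac12\big(a-\kappa(x,y,Z)\,b\big)^2 .
\]
Then $ru(x)+sv(y)\ge\tilde B$. Equality holds exactly on the set $\tilde\Gamma$ where $(x,y)\in\Gamma$, $s=e^\ell r$ and $a=\kappa(x,y,v(y))\,b$. Since $da=\kappa\,db$ on each fibre, \eqref{loss} says that $\tilde\Gamma$ carries a coupling $\pi$ of
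\[
f\,dx\,\frac{dr}r\,da\qquad\text{and}\qquad g\,dy\,\frac{ds}s\,db .
\]
This proves the first assertion.

The functions $u,v$ are locally semiconvex in $\Omega,\Omega^*$, because they have smooth supports from below with uniform bounds. For interior partners $x,y$, the vector $G_x(x,y,v(y))$ is a subgradient of $u$ at $x$, and $-(G_y/G_z)(x,y,v(y))$ is a subgradient of $v$ at $y$. By Aleksandrov's theorem and \eqref{loss}, almost every $x_0\in\Omega$ has the following properties: $u$ is twice differentiable at $x_0$, the point $y_0=Tx_0$ lies in $\Omega^*$, and $v$ is twice differentiable at $y_0$.

Fix such an $x_0$. By $(A_1)$, $x_0$ and $y_0$ have no other partners. So on the compact set $\Gamma$, $x\to x_0$ if and only if $y\to y_0$. By $(A_2)$ and the inverse function theorem, on $\Gamma$ near $(x_0,y_0)$ we have
\[
y-y_0=A(x-x_0)+o(|x-x_0|),\qquad|x-x_0|\le C|y-y_0|
\]
for some matrix $A$ and constant $C$. In particular $A$ is invertible. Let $\xi_0=(x_0,1,0)$, and let $\eta_0$ be the point with $(\xi_0,\eta_0)\in\tilde\Gamma$. On $\tilde\Gamma$ we then have $\eta-\eta_0=\tilde A(\xi-\xi_0)+o(|\xi-\xi_0|)$, where $\tilde A$ is block triangular and invertible.

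At $(\xi_0,\eta_0)$ the matrix $\mathcal M=D^2_{\xi\eta}\tilde B$ is block diagonal, with blocks $D^2_{\xi\eta}B$ and $\kappa$. It is invertible by \eqref{nondeg}. The matrix $\mathcal P=D^2(ru)-D^2_\xi\tilde B$ is symmetric and nonnegative. Differentiating the contact condition gives $\mathcal P=\mathcal M\tilde A$, so $\mathcal P$ is positive definite. In the coordinates
\[
\xi'=\mathcal P^{1/2}(\xi-\xi_0),\qquad\eta'=\mathcal P^{-1/2}\mathcal M(\eta-\eta_0),
\]
the mixed Hessian of $\tilde B$ at the origin is the identity, and $\eta'=\xi'+o(|\xi'|)$ on $\tilde\Gamma$. Comparing the masses of small balls shows that the two densities agree at the origin. Multiplying $\pi$ by a constant, we make both equal to $1$ there.

Restrict $\pi$ to a product of small balls on which $-\tilde B$ is twisted and nondegenerate. The restriction is optimal, its marginals are unchanged near the origin, and \eqref{excess} holds. Hence $T$ agrees almost everywhere near $x_0$ with a $C^{1,1/2}$ mapping. The relations $u=G(x,Tx,z)$ and $Du=G_x(x,Tx,z)$ then give $u\in C^{2,1/2}$ near $x_0$.

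Since $DT(x_0)=A$, the mapping $T$ is a diffeomorphism from a neighbourhood of $x_0$ onto a neighbourhood of $y_0$. After shrinking these, no point of the latter has another partner. So $u$ is a classical elliptic solution of \eqref{gje} there, with $\kappa f$ in place of $f$, and is smooth by Schauder theory. The union of these neighbourhoods is open and of full measure in $\Omega$, and $T$ is injective on it. Its image is open, and has full measure in $\Omega^*$ by \eqref{loss}.
\end{proof}

\section{Examples and applications}\label{s6}

\subsection{Optimal transportation}

For a continuous cost $c$, the substitution $u=e^{-\bar u}$, $v=e^{-\bar v}$ turns $\bar u+\bar v\le c$ into \eqref{con}, with
\[
G=\frac{e^{-c(x,y)}}z,\qquad B=2e^{-c(x,y)/2}\sqrt{rs}.
\]
Up to its sign and terms depending on $r$ or $s$ alone, $B$ is the cone cost of logarithmic entropy transport \cite{LMS}.

In particular, let $X,Y\subset\mathbb S^n$ satisfy $x\cdot y>0$ on $X\times Y$, and take $c=-2\log(x\cdot y)$. Then $B=2(\sqrt r\,x)\cdot(\sqrt s\,y)$ corresponds to the quadratic cost between two cones in $\R^{n+1}$. Theorem \ref{t1} says that every cyclically monotone coupling of the dilation invariant measures $\hat\mu,\hat\nu$ on these cones has a potential which is homogeneous of degree two.

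\subsection{Near field reflector with a point source}\label{ss62}

Light leaves the origin in the directions of a compact set $X\subset\mathbb S^n$, with distribution $\mu$. After one reflection it should reach a compact target $Y\subset\R^{n+1}\setminus\{0\}$, with distribution $\nu$. As in \cite{KW,Liu2}, the reflector is the radial graph $\{\rho(x)x\}$ of a minimum of ellipsoids with one focus at $0$ and the other in $Y$.

Put $\omega=x\cdot y/|y|$. The ellipsoid with foci $0,y$ and major axis $|y|+z$ is given by $\rho+|y-\rho x|=|y|+z$, that is, by
\begin{equation}\label{Gref}
\frac1\rho=G(x,y,z):=\frac{1-\omega}z+\frac{1+\omega}{z+2|y|}.
\end{equation}
Thus $u=1/\rho$ is subject to \eqref{con}. At a point where the reflector is differentiable, each partner of $x$ lies on the reflected ray. We call $\rho=1/u$ a weak solution of the reflector problem when $(u,v)$ is a solution. If almost every reflected ray is defined and meets $Y$ only once, this means that the reflection mapping pushes $\mu$ forward to $\nu$.

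The function \eqref{Gref} satisfies $(G_1)$. Assume, as in \cite{Liu1}, that no source ray points at the target, so that $\omega\le1-\delta_0$ on $X\times Y$ for some $\delta_0>0$. Then $\delta_0\le zG\le2$, which is $(G_2)$. Theorems \ref{t1} and \ref{t2} give the following near field counterpart of the theorem of \cite{GO,W}.

\begin{corollary}
Assume that $x\ne y/|y|$ for all $x\in X$, $y\in Y$, and let
\[
B(x,r;y,s)=\min_{z>0}\Big\{\frac{r(1-\omega)}z+\frac{r(1+\omega)}{z+2|y|}+sz\Big\}.
\]
A positive function $\rho$ is a weak solution of the reflector problem if and only if $r/\rho(x)$ is a Kantorovich potential of an optimal plan from $\mu\otimes dr/r$ to $\nu\otimes ds/s$ for the cost $-B$. Every optimal plan has such a potential.

Moreover, for each $R>0$ the minimiser of the linear functional $I_R$ gives a weak solution
\[
\rho_R(x)=\lim_{r\to0}\frac{r}{\Phi_R(x,r)}.
\]
These reflectors are nested, depend continuously on $R$, and together cover the cone $\{tx:t>0,\ x\in X\}$.
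\end{corollary}

\subsection{Parallel sources and refractors}

For a vertical beam reflected back to its source plane, the constraint in \cite{Liu1} is \eqref{liu} with
\[
\varphi=\frac\sigma2|x-y|^2-\frac1{2\sigma}.
\]
Here $\varphi_\sigma>0$, so Lemma \ref{normal} applies on every compact interval $J\subset\R_+$. For a vertical beam refracted to the plane at height $h$, with relative index $\lambda\in(0,1)$, the constraint is
\[
\varphi=\frac{\lambda\sigma}{1-\lambda^2}+\sqrt{\frac{\sigma^2}{(1-\lambda^2)^2}-\frac{|x-y|^2}{1-\lambda^2}}-h .
\]
Lemma \ref{normal} applies on every compact interval $J$ on which $\sigma>\sqrt{1-\lambda^2}\,\max_{X\times Y}|x-y|$.

In both cases Theorem \ref{t1} identifies the weak solutions with $\bar v(Y)\subset J$ with the potentials of those optimal plans whose profile satisfies $-\log q\in J$. The cost depends only on the optical configuration and on $J$.

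\begin{thebibliography}{99}

\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard, Unbalanced optimal transport: dynamic and Kantorovich formulations, \emph{J. Funct. Anal.} 274 (2018).

\bibitem{CFT} T. C. Collins, B. Firester and F. Tong, Homogeneous optimal transport maps between oblique cones, arXiv:2511.01692.

\bibitem{CT} T. C. Collins and F. Tong, Boundary regularity of optimal transport maps on convex domains, preprint, 2025.

\bibitem{DF} G. De Philippis and A. Figalli, Partial regularity for optimal transport maps, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 121 (2015).

\bibitem{GMT} A. Gallou\"et, Q. M\'erigot and B. Thibert, A damped Newton algorithm for generated Jacobian equations, arXiv:2101.08080.

\bibitem{GO} T. Glimm and V. Oliker, Optical design of single reflector systems and the Monge--Kantorovich mass transfer problem, \emph{J. Math. Sci.} 117 (2003).

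\bibitem{GrO} T. Graf and V. Oliker, An optimal mass transport approach to the near-field reflector problem in optical design, \emph{Inverse Problems} 28 (2012).

\bibitem{GK} N. Guillen and J. Kitagawa, Pointwise estimates and regularity in geometric optics and other generated Jacobian equations, \emph{Comm. Pure Appl. Math.} 70 (2017).

\bibitem{GH} C. E. Guti\'errez and Q. Huang, The near field refractor, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014).

\bibitem{Jh} Y. Jhaveri, Partial regularity of solutions to the second boundary value problem for generated Jacobian equations, \emph{Methods Appl. Anal.} 24 (2017).

\bibitem{KW} A. Karakhanyan and X.-J. Wang, On the reflector shape design, \emph{J. Differential Geom.} 84 (2010).

\bibitem{KO} S. Kochengin and V. Oliker, Determination of reflector surfaces from near-field scattering data, \emph{Inverse Problems} 13 (1997).

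\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, \emph{Invent. Math.} 211 (2018).

\bibitem{Liu1} J. Liu, A class of nonlinear optimisation and applications, arXiv:1203.2351.

\bibitem{Liu2} J. Liu, Light reflection is nonlinear optimization, \emph{Calc. Var. Partial Differential Equations} 46 (2013).

\bibitem{Mah} D. Maharam, Incompressible transformations, \emph{Fund. Math.} 56 (1964).

\bibitem{Mc} R. J. McCann, Existence and uniqueness of monotone measure-preserving maps, \emph{Duke Math. J.} 80 (1995).

\bibitem{Min} A. A. Mingazov, When is an optical design problem a mass transfer problem?, arXiv:2611.09219.

\bibitem{NS} G. N\"oldeke and L. Samuelson, The implementation duality, \emph{Econometrica} 86 (2018).

\bibitem{OPR} F. Otto, M. Prod'homme and T. Ried, Variational approach to regularity of optimal transport maps: general cost functions, \emph{Ann. PDE} 7 (2021).

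\bibitem{RSSV} A. Reber, A. Sabourin, J. Segers and C. de Valk, Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation, arXiv:2605.10491.

\bibitem{SS} G. Savar\'e and G. E. Sodini, A relaxation viewpoint to unbalanced optimal transport: duality, optimality and Monge formulation, arXiv:2401.00542.

\bibitem{TS} C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, \emph{Math. Oper. Res.} 23 (1998).

\bibitem{Tr} N. S. Trudinger, On the local theory of prescribed Jacobian equations, \emph{Discrete Contin. Dyn. Syst.} 34 (2014).

\bibitem{V} C. Villani, \emph{Optimal transport. Old and new}, Springer, 2009.

\bibitem{W} X.-J. Wang, On the design of a reflector antenna II, \emph{Calc. Var. Partial Differential Equations} 20 (2004).

\end{thebibliography}

\end{document}
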